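# The Price of Stationarity in Average-Reward Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finite MDP has a stationary optimal policy, and offline RL algorithms are usually asked to return a stationary policy. We show that in the average-reward setting this request changes the minimax rate. For weakly communicating MDPs with a Bellman-complete function class and all-policy coverage, a periodic $\epsilon$-optimal policy can be learned from $\tilde O(\epsilon^{-2})$ samples. Any learner that returns a stationary policy, even a randomized one, needs $\tilde\Omega(\epsilon^{-3})$ samples. More generally, we determine the minimax sample complexity up to logarithmic factors, jointly in the accuracy, the period of the policy, the size and range of the class, and two coverage coefficients. The upper bounds are attained by ordinary Fitted Q-Iteration followed by a read-out step. They improve the $\tilde O(\epsilon^{-4})$ IID bound and the $\tilde O(\epsilon^{-8})$ single-trajectory bound of Anchored Fitted Q-Iteration, and they do not require a star-shaped class.

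## 1 Introduction

The standard analysis of Fitted Q-Iteration (FQI) rests on two conditions: the data cover all policies, and the function class is closed under the Bellman operator. Lee and Ryu [1] brought this analysis to weakly communicating average-reward MDPs. They added an anchor step to FQI, assumed that the class is also star-shaped, and obtained a stationary $\epsilon$-optimal policy from $\tilde O(\epsilon^{-4})$ IID samples. Their work leaves open what the two standard conditions alone allow.

This question is tied to an older one. Scherrer and Lesner [2] found that cycling through the greedy policies of approximate value iteration gives a better guarantee than using the last one, and concluded that non-stationary policies are easier to compute. For discounted offline RL with a complete class, the advantage is specific to the algorithm: Bellman residual minimization attains the optimal horizon dependence with a stationary policy [3, 4]. We prove that in the average-reward setting the advantage is information-theoretic.

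**Contribution.** Let $B$ bound the rewards and the function class $\mathcal F$, and let $d=\log|\mathcal F|$. Let $C$ be the coverage coefficient of future distributions and $L\le\infty$ that of one-step transitions. We show that the minimax sample complexity of learning an $\epsilon$-optimal policy of prescribed period $m$ is

$$
\tilde\Theta\left(\frac{CB^2d}{\epsilon^2}\,\min\Big\{L,\ \frac{B}{m\epsilon}\Big\}\right), \tag{1}
$$

whenever $C$, $L$, $d$, and $B/(m\epsilon)$ exceed a fixed power of $\log(B/\epsilon)$. Stationary policies are the case $m=1$. Formula (1) has three consequences.

1. Under the two standard conditions, stationarity costs a factor $B/\epsilon$ in samples.
2. A clock of period $m$ divides this cost by $m$.
3. The two coverage assumptions of [1], which give the same rate there, have different minimax exponents for stationary policies, namely $3$ and $2$.

| | Function class | Coverage | Policy | IID data | Single trajectory |
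|---|---|---|---|---|---|
| Lee and Ryu [1] | complete, star-shaped, normalized | future or one-step | stationary | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-8})$ |
| Theorem 1 | complete | future | period $\lceil 1/\epsilon\rceil$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| Theorem 1 | complete | future | stationary | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-3})$ |
| Theorem 2 | complete | one-step | stationary | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| Theorem 3 | complete | future | stationary | $\tilde\Omega(\epsilon^{-3})$ | not treated |

*Table 1: Dependence on $\epsilon$ for weakly communicating MDPs. "Future" and "one-step" refer to the assumptions called uniform future state distribution and uniform stochastic transition in [1]. Our single-trajectory bounds are Corollary 1.*

### 1.1 Preliminaries and notations

**Average-reward MDP.** An MDP $(\mathcal S,\mathcal A,P,r)$ has finite state and action spaces and a deterministic reward function. We divide rewards and functions by $B$, so that $|r|\le1$ from now on. The general statements follow by replacing $\epsilon$ with $\epsilon/B$. The MDP is *weakly communicating* if its states split into a set of mutually accessible states and a set of states that are transient under every policy.

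**Policies.** A Markov policy is a sequence $\pi=(\pi_1,\pi_2,\dots)$ of randomized decision rules. It is *$m$-periodic* if $\pi_{t+m}=\pi_t$ for all $t$, and *stationary* if $m=1$. We draw $(s_0,a_0)$ from a fixed distribution $\rho$, draw $a_t\sim\pi_t(\cdot\mid s_t)$ for $t\ge1$, and set

$$
J(\pi)=\liminf_{H\to\infty}\frac1H\,\mathbb E_\pi\sum_{t=1}^H r(s_t,a_t),\qquad J^\star=\sup_\pi J(\pi).
$$

A stationary policy $\pi_\star$ attains $J^\star$ for every $\rho$ [5, Theorem 9.1.8]. We call $\pi$ $\epsilon$-optimal if $J^\star-J(\pi)\le\epsilon$. We write $g^\pi(s,a)$ for $J(\pi)$ when $\rho$ is the point mass at $(s,a)$. History-dependent outputs are excluded, since they could ignore the dataset and learn during deployment.

**Bellman operator.** Let $Pv(s,a)=\sum_{s'}P(s'\mid s,a)v(s')$, $v_f(s)=\max_a f(s,a)$, and $Tf=r+Pv_f$.

**Coverage coefficients.** The data distribution on $\mathcal S\times\mathcal A$ is $\mu$, its state marginal is $\mu_{\mathcal S}$, and $\|f\|_{2,\mu}^2=\mathbb E_\mu f^2$.

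**Assumption 1 (future coverage).** For every Markov policy $\pi$, every $t\ge1$, and every $(s,a)$, we have $\Pr_\pi(s_t=s,a_t=a)\le C\mu(s,a)$.

**Assumption 2 (one-step state coverage).** For all $s,a,s'$, we have $P(s'\mid s,a)\le \frac{L}{|\mathcal A|}\mu_{\mathcal S}(s')$. The value $L=\infty$ imposes no condition.

Assumption 1 is all-policy concentrability [6, 7], with coefficient $C_{\mu,\rho}$ in [1]. The uniform stochastic transition assumption of [1] reads $P(s'\mid s,a)\le C_\mu\,\mu(s',a')$ for all $s,a,s',a'$. It implies Assumptions 1 and 2 with $C=L=C_\mu$, for every $\rho$.

### 1.2 Conditions of prior works

**Realizability [3, 4, 7].** With discounting, $T$ is a contraction, so a closed class that is complete contains the optimal Q-function. Without discounting, a complete class can consist of a periodic orbit of $T$ and contain no solution of the optimality equation.

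**Star-shaped classes [1].** A class is star-shaped if $f\in\mathcal F$ implies $\lambda f\in\mathcal F$ for all $\lambda\in[0,1]$. Such a class, if complete and bounded, contains the iterates of the contraction $\lambda T$ for every $\lambda<1$. It therefore contains functions of arbitrarily small Bellman residual, so star-shapedness implicitly restores realizability.

**Completeness alone (this work).**

**Assumption 3 (Bellman completeness).** $\mathcal F$ is a nonempty closed set of functions $\mathcal S\times\mathcal A\to[-1,1]$. For every $f\in\mathcal F$ there is a constant $c$ with $Tf-c\in\mathcal F$.

Necessarily $|c|\le3$. Given $n$ samples, $d\ge1$ denotes an upper bound on the logarithm of the sup-norm covering number of $\mathcal F$ at radius $1/n$. Any $d\ge\log|\mathcal F|$ qualifies.

## 2 Fitted Q-Iteration with a read-out

The fitting stage is ordinary FQI with an intercept.

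> **Algorithm 1 (FQI).**
> **Input:** $\mathcal D=\{(s_i,a_i,r_i,s_i')\}_{i=1}^n$, $K\ge1$, any $f_0\in\mathcal F$.
> **For** $k=1,\dots,K$:
> $$(f_k,c_k)\in\operatorname*{argmin}_{f\in\mathcal F,\ |c|\le3}\ \sum_{i=1}^n\big(f(s_i,a_i)+c-r_i-v_{f_{k-1}}(s_i')\big)^2 .$$
> **Output:** $\hat g=\frac1K\big(\sum_{k=1}^Kc_k-2\big)$ and $\bar f_k=f_k+\sum_{i=1}^k(c_i-\hat g)$ for $0\le k\le K$.

Write $v_k=v_{f_k}$ and $\bar v_k=v_{\bar f_k}$. The iterates need not converge. We give two ways to turn them into a policy, and neither accesses $\mathcal F$ again.

### 2.1 The envelope read-out

Let $K$ be a multiple of $m$, and let $I_t=\{k\in\{1,\dots,K\}:k+t\equiv0 \pmod m\}$. The *envelope policy* is the deterministic $m$-periodic policy

$$
\pi_t(s)\in\operatorname*{argmax}_a\ \max_{k\in I_t}\bar f_k(s,a).
$$

For $m=K$ it is the policy of Scherrer and Lesner [2]. For $m=1$ it uses the maximum of shifted iterates, a device from nonlinear Perron–Frobenius theory [9, 10].

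### 2.2 The robust read-out

A maximum over $k$ can select, at each state, the iterate with the largest error there. When $L<\infty$, we avoid this by using the iterates as soft constraints on the unknown transitions.

Fix *landmarks* $y_1,\dots,y_n\in\mathcal S$. Let $\mathcal U$ be the set of probability vectors $\nu\in\mathbb R^n$ with entries at most $\bar\nu=2L/(|\mathcal A|n)$, and write $\nu V=\sum_i\nu_iV(y_i)$. Let $\lambda=1-1/K$. For $V:\mathcal S\to\mathbb R$, define

$$
Q_V(s,a)=\min_{\nu\in\mathcal U,\ \tilde r\ge-1}\Big\{\tilde r+\lambda\,\nu V+L\sum_{k=1}^K\Big(\bar f_k(s,a)+\hat g-\tilde r-\nu\bar v_{k-1}-\tfrac1K\Big)_+^2\Big\}, \tag{2}
$$

$$
\Phi V(s)=\min\big\{0,\ \max_aQ_V(s,a)-\hat g\big\}.
$$

The map $\Phi$ is a $\lambda$-contraction in the sup norm. Let $W$ be its fixed point. The *robust policy* is the deterministic stationary policy that is greedy for $Q_W$.

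Each evaluation of (2) is a convex quadratic program. Since (2) uses $V$ only at the landmarks, computing $W$ is a planning problem on $n$ points. The factor $\lambda$ acts as the anchor of [1], but it is applied outside the function class.

## 3 Approximate Q-Value Iteration

This section is deterministic. Define the regression errors $e_k=f_k+c_k-Tf_{k-1}$, and suppose that $\|e_k\|_{2,\mu}\le\sigma$ for $1\le k\le K$. The definitions in Algorithm 1 give

$$
\bar f_k+\hat g=r+P\bar v_{k-1}+e_k,\qquad \bar v_0=v_0\le v_K+2=\bar v_K. \tag{3}
$$

**Lemma 1.** Under Assumption 1 (future coverage), for $1\le k\le K$,

$$
\Big|\sum_{i=1}^kc_i-kJ^\star\Big|\le2+k\sqrt C\sigma .
$$

In particular, $J^\star\le\hat g+4/K+\sqrt C\sigma$.

**Proposition 1.** Under Assumption 1 (future coverage), the envelope policy satisfies

$$
J^\star-J(\pi)\le\frac4K+2\sigma\sqrt{\frac{CK}{m}} .
$$

Call a pair $(s,a)$ *matched* if some $\nu\in\mathcal U$ satisfies

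$$
\nu W\le PW(s,a)+\tfrac1K\qquad\text{and}\qquad \nu v_k\ge Pv_k(s,a)-\tfrac1K\quad(0\le k<K).
$$

Let $\mathcal B$ be the set of unmatched pairs.

**Proposition 2.** Suppose Assumptions 1 and 2 (future coverage, one-step state coverage) hold with $L<\infty$, and $K\sqrt C\sigma\le1$. For every choice of landmarks, $-22\le W\le0$, and the robust policy satisfies

$$
J^\star-J(\pi)\le\frac{28}K+CLK\sigma^2+26\,C\mu(\mathcal B).
$$

The proofs are in Appendix C. The error term in [1, Proposition 1] is of order $K\sigma$. For stationary policies, Proposition 1 replaces it by $\sqrt K\sigma$, and Proposition 2 by $K\sigma^2$.

## 4 Sample complexity of Fitted Q-Iteration

Throughout this section $\epsilon,\delta\in(0,1)$, and $\tilde O$ hides factors polylogarithmic in the displayed parameters and $1/\delta$. The proofs are in Appendix D.

### 4.1 IID dataset

**Assumption 4 (IID dataset).** The samples are independent, with $(s_i,a_i)\sim\mu$, $r_i=r(s_i,a_i)$, and $s_i'\sim P(\cdot\mid s_i,a_i)$.

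**Lemma 2.** Under Assumptions 3 and 4 (Bellman completeness, IID dataset), with probability at least $1-\delta$,

$$
\max_k\|e_k\|_{2,\mu}^2=O\Big(\frac{d+\log(n/\delta)}{n}\Big).
$$

**Theorem 1.** Suppose Assumptions 1, 3, and 4 (future coverage, Bellman completeness, IID dataset) hold. Let $m\ge1$ and $K=m\lceil8/(m\epsilon)\rceil$. With probability at least $1-\delta$, the $m$-periodic envelope policy is $\epsilon$-optimal with sample complexity

$$
n=\tilde O\Big(\frac{Cd}{\epsilon^2}\Big\lceil\frac1{m\epsilon}\Big\rceil\Big).
$$

For the robust read-out, the landmarks are the states $s_i$ of $n$ further samples. The function $W$ depends on the landmarks, so we control it by algorithmic stability.

**Lemma 3.** Fix iterates that satisfy the hypotheses of Proposition 2, and draw the landmarks independently from $\mu_{\mathcal S}$. Let $\delta'\in(0,1)$. There is an absolute constant $c$ such that, if $n\ge cLK^2\log^2(enK/\delta')$, each fixed pair is matched with probability at least $1-\delta'$.

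**Theorem 2.** Suppose Assumptions 1–4 (future coverage, one-step state coverage, Bellman completeness, IID dataset) hold with $L<\infty$. Let $K=\lceil55/\epsilon\rceil$. With probability at least $1-\delta$, the stationary robust policy is $\epsilon$-optimal with sample complexity

$$
n=\tilde O\Big(\frac{CLd}{\epsilon^2}\Big).
$$

Under the uniform stochastic transition assumption of [1], $\tilde O(C_\mu^2d/\epsilon^2)$ samples give $\|g^{\pi_\star}-g^\pi\|_\infty\le\epsilon$.

### 4.2 Single-trajectory dataset

**Assumption 5 ($\beta$-mixing trajectory).** The data are one trajectory of a stationary behavior policy in steady state, with state-action marginal $\mu$. The $\beta$-mixing coefficients of its state sequence satisfy $\beta_\ell\le\bar\beta e^{-b\ell^\kappa}$, where $\bar\beta\ge1$.

**Corollary 1.** Theorems 1 and 2 hold with Assumption 5 in place of Assumption 4, for a suitably thinned trajectory. The required trajectory length is the IID sample size $n$ times $O\big(1+(b^{-1}\log(4n\bar\beta/\delta))^{1/\kappa}\big)$.

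## 5 Minimax lower bound

A stationary policy is $m$-periodic for every $m$, so Theorems 1 and 2 give the upper bound in (1). Our main result is the matching lower bound.

**Theorem 3.** There is an absolute constant $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\Lambda=\log(1/\epsilon)$. Let $C,L,d\ge\Lambda^9$, where $L=\infty$ is allowed, and let $1\le m\le1/(\epsilon\Lambda^9)$. Then there is a finite family of weakly communicating MDPs with common $\mathcal S,\mathcal A,r,\rho,\mu,\mathcal F$ such that:

1. Every member satisfies Assumptions 1–3 (future coverage, one-step state coverage, Bellman completeness), with $T\mathcal F\subseteq\mathcal F$, $\log|\mathcal F|\le d$, and $|\mathcal A|=O(\Lambda)$.
2. Suppose a learner knows the family, receives
$$
n\le\frac{1}{\Lambda^{28}}\cdot\frac{Cd}{\epsilon^2}\min\Big\{L,\frac1{m\epsilon}\Big\}
$$
IID samples, and returns an $m$-periodic policy $\hat\pi$. Both the learner and the policy may be randomized. Then $\Pr\big(J^\star-J(\hat\pi)>\epsilon\big)\ge1/4$ on some member.

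Take $C=d=\Lambda^9$, $L=\infty$, and $m=1$. Then a stationary policy requires $\tilde\Omega(\epsilon^{-3})$ samples, while Theorem 1 learns a periodic policy on the same family from $\tilde O(\epsilon^{-2})$ samples. In particular, no bound of the form $\mathrm{poly}(C,d,|\mathcal A|)\,\epsilon^{-3+c}$ with $c>0$ holds for stationary policies.

### 5.1 The hard instance

Value iteration on the instance has an orbit of period $K\approx\min\{L,1/(m\epsilon)\}$. The agent passes through stages $N,N-1,\dots$ and is offered a *ticket* at each one. If it keeps a ticket, it climbs back through the stages and is asked again at each one whether to keep it. Keeping has a cost, so the agent must eventually reach a cost-free cycle. There are two routes.

The first route is to drop tickets at $R$ consecutive stages and later keep a ticket at those same stages. A policy with a clock of period $K$ can do this by keeping exactly the tickets that agree with its clock. An $m$-periodic policy cannot distinguish a new ticket from one it already holds, and it succeeds with probability exponentially small in $R$.

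The second route is a *gate* whose correct actions encode about $Kd$ unknown bits. Each function in the orbit depends on only about $d$ of them, so the class stays small.

**Parameters.** Set

$$
R=\lceil40\Lambda\rceil,\qquad \alpha=\epsilon\Lambda^6,\qquad \zeta=\Lambda^7/C,\qquad D=\lfloor d/3\rfloor .
$$

Let $p_1<p_2<\cdots$ be the primes that do not divide $m$. Let $M$ be the largest integer with

$$
K:=p_1\cdots p_M\le\min\Big\{\frac{L}{\Lambda^{5}},\frac1{8m\alpha}\Big\}.
$$

Put $N=MR$ and $\eta=1/((2N+2)M)$. For $j\ge0$, put $l(j)=\min\{\lceil j/R\rceil,M\}$ and $q_j=p_1\cdots p_{l(j)}$, so that $q_0=1$. The action set is $\{0,1,\dots,p_M\}$. The unknown parameters are $\theta\in\{1,2\}^{\mathbb Z_K\times[D]}$ and $\xi\in\{1,2\}^{[D]}$.

**Latent states.** A latent state consists of a type, a ticket $b$, an index $x\in[D]$, and a label $h\in\{0,\dots,R\}$. The ticket is a residue modulo the modulus of the type. The *observation* $o$ is the triple (type, $b$, $x$).

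| Type | Range | Modulus | Height |
|---|---|---|---|
| hub $\mathsf H_j$ | $0\le j\le N$ | $1$ | $0$ |
| offer $\mathsf O_j$ | $0\le j\le N$ | $q_j$ | $j\eta$ |
| gate $\mathsf G$ | one type | $K$ | $(N+1)\eta$ |
| exit $\mathsf X_j$ | $1\le j\le2N+2$ | $q_j$ | $j\eta$ |
| cycle $\mathsf Y_l$ and test $\mathsf Z_l$ | $1\le l\le M$ | $p_l$ | $1$ |

**Transitions.** Hubs, offers, and gate states with $h<R$ are *slow*. A slow state *fires* with probability $\alpha$, independently of the action, and then moves as listed below. Otherwise it retains its type and label. All other states make their listed move at once. The listed reward is received at every step, whether or not the state fires.

1. At $\mathsf H_j$, the reward is $-\alpha j\eta/q_j$. Move to $\mathsf O_j$ with a uniform ticket and label $0$.
2. At $\mathsf O_j$ with $j\ge1$, action $0$ is a *drop*, with reward $0$. Move to $\mathsf H_{j-1}$ if $h=0$, and to $\mathsf H_N$ if $h\ge1$.
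3. Every other action $a$ at an offer $\mathsf O_j$ is a *keep*, with reward $-\alpha\eta$. The ticket becomes the residue $b'$ modulo $q_{j+1}$ with $b'\equiv b\pmod{q_j}$ and $b'\equiv a\pmod{q_{j+1}/q_j}$.
   - If $j<N$ and $h<R$, move to $\mathsf O_{j+1}$ with label $h+1$.
   - If $j<N$ and $h=R$, move to $\mathsf X_{j+1}$.
   - If $j=N$, move to $\mathsf G$ with label $0$.
4. At $\mathsf G$, the reward is $0$, and the action $\theta_{b,x}$ is *correct*.
   - If $h<R$, move to $\mathsf G$ with label $h+1$ after the correct action, and to $\mathsf H_N$ after any other.
   - If $h=R$, move to $\mathsf X_{2N+2}$ with probability $\frac12$ after the correct action and $\frac{1-\alpha}2$ after any other. With the remaining probability, move to $\mathsf H_N$.
5. At $\mathsf X_j$, action $0$ has reward $0$ and moves to $\mathsf H_N$. Any other action has reward $j\eta-1$ and moves to $\mathsf Y_l$ for a uniform $l\in\{1,\dots,l(j)\}$, with the ticket reduced modulo $p_l$.
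6. At $\mathsf Y_l$, the reward is $0$. Move to $\mathsf Z_l$ with probability $\epsilon^4$, and otherwise stay at $\mathsf Y_l$.
7. At $\mathsf Z_l$, the reward is $0$. Action $\xi_x$ moves to $\mathsf Y_l$, and any other action moves to $\mathsf H_N$.

The ticket is carried over unless a rule changes it. A move that does not specify the label draws it uniformly. At the end of **every** step, the ticket decreases by one and $x$ is redrawn uniformly.

**Distributions.** Under $\rho$, the state is uniform of type $\mathsf H_N$ and the action is $0$. Give each type $\mathsf Z_l$ weight $\epsilon^4$ and every other type weight $1$. Under $\mu$, the type is drawn in proportion to its weight, and $b,x,h$ are uniform. The action is uniform with probability $\zeta$ and equals $0$ otherwise.

**Hiding the labels.** The states of the actual MDP are pairs $(o,w)$, where the *name* $w$ lies in $[n_0]$ and $n_0$ is a large multiple of $R+1$. An unknown map $\phi:[n_0]\to\{0,\dots,R\}$ with fibers of equal size assigns the labels. From $(o,w)$, take the latent transition from $(o,\phi(w))$ to some $(o',h')$, and draw the next name uniformly from $\phi^{-1}(h')$. Names are uniform under $\rho$ and $\mu$. The family in Theorem 3 is indexed by $(\theta,\xi,\phi)$.

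Hiding latent states in a large state space follows Foster et al. [14]. Masking the slow gate states by mixing in a fast one, here the label $R$, is the mechanism used by Xi and Xie [3].

### 5.2 Outline of the proof

**Lemma 4.** The family satisfies item 1 of Theorem 3. Every member is weakly communicating and has $J^\star=0$.

Call an $m$-periodic latent policy $\pi_t(a\mid o,h)$ *uninformed* if there is an $m$-periodic policy $\bar\pi_t(a\mid o)$ with the following properties.

- **(U1)** For all $t,o,h$, the total variation distance between $\pi_t(\cdot\mid o,h)$ and $\bar\pi_t(\cdot\mid o)$ is at most $0.01$.
- **(U2)** The average of $\bar\pi_t(\theta_{b,x}\mid\mathsf G,b,x)$ over $(t,b,x)\in\mathbb Z_m\times\mathbb Z_K\times[D]$ is at most $3/4$.
- **(U3)** For all $t,l,b$, the average of $\bar\pi_t(\xi_x\mid\mathsf Z_l,b,x)$ over $x$ is at most $3/4$.

**Lemma 5.** Every uninformed policy satisfies $J(\pi)\le-\alpha\eta/(7N)<-\epsilon$.

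**Lemma 6.** Draw $\theta,\xi,\phi$ independently and uniformly, and let $n$ be as in Theorem 3. Define $\pi_t(a\mid o,h)$ as the average of the learner's $\hat\pi_t(a\mid o,w)$ over $w\in\phi^{-1}(h)$. For $n_0$ large enough, independently of the learner, $\pi$ is uninformed with probability at least $1/4$.

Appendix E proves these lemmas and deduces Theorem 3.

## 6 Conclusion

We determined the sample complexity of average-reward offline RL under Bellman completeness and all-policy coverage, up to logarithmic factors. Least-squares FQI attains it without an anchor in the fitting stage. Stationarity costs a factor $\min\{L,B/\epsilon\}$, and no algorithm can avoid this cost.

The lower bound has three limitations. Its class contains no solution of the optimality equation, so it does not apply to realizable or star-shaped classes. It treats a period fixed in advance. It also needs $C$, $L$, and $d$ to be at least polylogarithmic in $1/\epsilon$, with powers that we have not optimized. The rate when $C$ is an absolute constant remains open, and we have not addressed partial coverage.

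## Appendix A. Prior works

**Average-reward offline RL.** Primal-dual methods handle partial coverage under linearity or uniform mixing [18, 19]. For tabular weakly communicating MDPs, $\epsilon^{-2}$ rates are known under single-policy coverage [16] and from a single trajectory [17]. The closest work to ours is [1], whose coverage and data assumptions we adopt.

**Stationary and non-stationary policies.** The lower bounds for last-iterate policies in [2, 3] concern value iteration and FQI. The minimax lower bound of [3] applies equally to stationary and non-stationary outputs. Theorem 3 separates the two kinds of output over all learners. Time-dependent policies are known to outperform stationary memoryless ones under partial observability [15]. Our instances are fully observed, and the effective partial observability comes from limited data.

**Techniques.** Maxima of shifted iterates serve as certificates for monotone homogeneous maps and mean-payoff games [9, 10]. Acting greedily for a maximum of Q-functions also underlies generalized policy improvement [20]. The robust read-out draws on rectangular robust dynamic programming [11] and on planning over sampled states [12]. Assumption 2 is the state part of the concentrability condition in [8].

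## Appendix B. Preliminaries

We use the standard inequalities of Bernstein, Chernoff, Hoeffding, and Pinsker, and the following two results.

**Fact 1 ([13], Section 3.2).** Let $Z=(Z_1,\dots,Z_n)$ be IID with law $\mathbb Q$. Let $G_Z$ be a function with values in $[0,G_{\max}]$ that is determined by $Z$. Suppose that replacing one coordinate of $Z$ changes $G_Z$ by at most $\Delta$ in the sup norm. Then, with probability at least $1-\delta$,

$$
\Big|\frac1n\sum_{i=1}^nG_Z(Z_i)-\int G_Z\,d\mathbb Q\Big|=O\Big(\Delta\log(en)\log\frac e\delta+G_{\max}\sqrt{\frac{\log(e/\delta)}n}\Big).
$$

**Fact 2 (Chebyshev).** There is an absolute constant $c>0$ such that, for every $z\ge2$, the product of the primes at most $z$ is at least $e^{cz}$.

## Appendix C. Omitted proofs in Section 3

If a distribution is bounded by $C\mu$, the mean of $|e|$ under it is at most $\sqrt C\|e\|_{2,\mu}$, by Jensen's inequality. We use this repeatedly.

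### C.1 Proof of Lemma 1

By the definition of $e_i$,

$$
r(s,a)\le v_i(s)-Pv_{i-1}(s,a)+c_i-e_i(s,a), \tag{4}
$$

with equality when $a$ is greedy for $f_i$.

Let $\nu_\star$ be the Cesàro limit of the state-action distributions of $\pi_\star$. It satisfies $\nu_\star\le C\mu$, $\mathbb E_{\nu_\star}r=J^\star$, and $\mathbb E_{\nu_\star}Pv=\mathbb E_{\nu_\star}v$ for every $v$. Integrating (4) and summing over $i\le k$ gives

$$
kJ^\star\le2+\sum_{i\le k}c_i+k\sqrt C\sigma.
$$

For the other direction, repeatedly play the greedy policies of $f_k,f_{k-1},\dots,f_1$. Equality in (4) shows that each block of $k$ steps has expected reward at least $\sum_{i\le k}c_i-2-k\sqrt C\sigma$. The average reward of this policy is at most $J^\star$. ∎

### C.2 Proof of Proposition 1

Let $U_t=\max_{k\in I_t}\bar v_k$. Fix $s$, let $a=\pi_t(s)$, and choose $k\in I_t$ with $\bar f_k(s,a)=U_t(s)$.

If $k\ge2$, then $k-1\in I_{t+1}$. If $k=1$, then $K\in I_{t+1}$ and $\bar v_0\le\bar v_K$. In both cases $\bar v_{k-1}\le U_{t+1}$, so (3) gives

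$$
r(s,a)+PU_{t+1}(s,a)\ge U_t(s)+\hat g-\Big(\sum_{k\in I_t}e_k(s,a)^2\Big)^{1/2}.
$$

Take expectations at time $t$. Since $|I_t|=K/m$, the last term has mean at most $\sigma\sqrt{CK/m}$. Averaging over $t$, the $U_t$ terms telescope, and $J(\pi)\ge\hat g-\sigma\sqrt{CK/m}$. Lemma 1 completes the proof. ∎

### C.3 Proof of Proposition 2

**Step 1: the shifted iterates are bounded.** Let $S_k=\sum_{i\le k}c_i$. Lemma 1 gives $|S_k-kJ^\star|\le3$. Hence

$$
S_k-k\hat g=(S_k-kJ^\star)-\tfrac kK(S_K-KJ^\star)+\tfrac{2k}K\in[-6,8],
$$

and every $\bar v_k$ takes values in $[-7,9]$.

**Step 2: $W$ is bounded.** Clearly $W\le0$. For the lower bound, we play the periodic greedy policy with a random phase against the minimizers in (2).

For each landmark index $i$ and action $a$, fix a minimizer $(\nu^{i,a},\tilde r^{i,a})$ of $Q_W(y_i,a)$. Let $z_k(i,a)$ be the $k$-th positive part in (2) at this minimizer.

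Fix $\nu^0\in\mathcal U$ and define a Markov chain as follows. Draw $i_0\sim\nu^0$ and, independently, $k_0$ uniformly from $\{1,\dots,K\}$. At time $t$, let $a_t$ be greedy for $f_{k_t}(y_{i_t},\cdot)$ and draw $i_{t+1}\sim\nu^{i_t,a_t}$. Set $k_{t+1}=k_t-1$, with $0$ replaced by $K$.

Write $W_t=W(y_{i_t})$ and $X_t=\bar v_{k_t}(y_{i_t})$, and let $\mathbb E_t$ condition on the chain up to time $t$. Let $\tau\le\infty$ be the first time with $W_t=0$. For $t<\tau$, the cap in $\Phi$ is inactive, so

$$
W_t\ge\tilde r^{i_t,a_t}-\hat g+\lambda\,\mathbb E_tW_{t+1}+L\sum_kz_k(i_t,a_t)^2 .
$$

The definition of $z_k$ and the inequality $\bar v_0\le\bar v_K$ give

$$
\tilde r^{i_t,a_t}-\hat g\ge X_t-\mathbb E_tX_{t+1}-\tfrac1K-z_{k_t}(i_t,a_t).
$$

Put $\omega_t=\lambda^t\mathbf 1\{t<\tau\}$. Then $\omega_0W_0=W_0$ and $\lambda\omega_tW_{t+1}=\omega_{t+1}W_{t+1}$. Multiplying by $\omega_t$ and summing yields

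$$
\nu^0W\ge\mathbb E\sum_{t\ge0}\omega_t\Big(X_t-X_{t+1}-\tfrac1K-z_{k_t}(i_t,a_t)+L\sum_kz_k(i_t,a_t)^2\Big). \tag{5}
$$

The weights $\omega_t$ decrease to zero from at most one. By Step 1,

$$
\sum_t\omega_t(X_t-X_{t+1})=\sum_t(\omega_t-\omega_{t+1})(X_0-X_{t+1})\ge-16 .
$$

Now fix $t$. Let $\psi_k(i,a)=\Pr(k_t=k,\,i_t=i,\,a_t=a,\,t<\tau)$ and $\psi=\sum_k\psi_k$. The phase $k_t$ is uniform. Given the phase, the law of $i_t$ is a mixture of vectors in $\mathcal U$. Therefore $\psi_k(i,a)\le\bar\nu/K$. Summing over pairs with $\psi(i,a)>0$,

$$
\mathbb E\Big[\mathbf 1\{t<\tau\}\Big(z_{k_t}-L\sum_kz_k^2\Big)\Big]
=\sum_{i,a,k}\big(\psi_kz_k-L\psi z_k^2\big)
\le\sum_{i,a,k}\frac{\psi_k^2}{4L\psi}
\le\frac{n|\mathcal A|\bar\nu}{4LK}=\frac1{2K}.
$$

Since $\sum_t\lambda^t=K$, inequality (5) gives $\nu^0W\ge-17.5$ for every $\nu^0\in\mathcal U$. Hence $Q_W\ge-18.5$. As $\hat g\le3$, we obtain $W\ge-22$.

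**Step 3: the policy error.** Let $a=\pi(s)$, so that $W(s)+\hat g\le Q_W(s,a)$.

If $(s,a)$ is matched, insert the matching $\nu$ and $\tilde r=r(s,a)$ into (2). By (3), the $k$-th positive part is at most $|e_k(s,a)|$. Also $\lambda PW\le PW+22/K$. Therefore

$$
W(s)+\hat g\le r(s,a)+PW(s,a)+\frac{23}K+L\sum_ke_k(s,a)^2 .
$$

If $(s,a)$ is unmatched, then $W(s)+\hat g\le3\le r(s,a)+PW(s,a)+26$.

Averaging along the trajectory of $\pi$ and using Assumption 1 gives

$$
J(\pi)\ge\hat g-\frac{23}K-CLK\sigma^2-26\,C\mu(\mathcal B).
$$

Finally, $J^\star\le\hat g+5/K$ by Lemma 1. ∎

## Appendix D. Omitted proofs in Section 4

### D.1 Proof of Lemma 2

The argument is standard [1, 7]. Let $\mathcal H=\{f'+c:f'\in\mathcal F,\ |c|\le3\}$. For $f\in\mathcal F$ and $h\in\mathcal H$, define

$$
X^{h,f}=\big(h(s,a)-r-v_f(s')\big)^2-\big(Tf(s,a)-r-v_f(s')\big)^2 .
$$

Then $\mathbb EX^{h,f}=\|h-Tf\|_{2,\mu}^2$ and $|X^{h,f}|=O(|h-Tf|(s,a))$. So $X^{h,f}$ is bounded, and its second moment is $O(\mathbb EX^{h,f})$.

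Apply Bernstein's inequality on an $O(1/n)$-net of $\mathcal H\times\mathcal F$ with $O(ne^{2d})$ points. Since $X^{h,f}$ is $O(1)$-Lipschitz in $(h,f)$, with probability at least $1-\delta$ all pairs satisfy

$$
\|h-Tf\|_{2,\mu}^2\le\frac2n\sum_iX_i^{h,f}+O\Big(\frac{d+\log(n/\delta)}n\Big).
$$

For $f=f_{k-1}$ and $h=f_k+c_k$, the sum is nonpositive because $Tf_{k-1}\in\mathcal H$. ∎

### D.2 Proof of Theorem 1

We have $4/K\le\epsilon/2$ and $K/m\le8\lceil1/(m\epsilon)\rceil$. By Lemma 2, the stated sample size gives $\sigma^2\le\epsilon^2m/(16CK)$. Apply Proposition 1. ∎

### D.3 Proof of Lemma 3

**Stability.** Replace one landmark, and let $\Phi'$ and $W'$ be the new map and fixed point. For fixed weights $\nu$, the quantity $\nu W$ changes by at most $22\bar\nu$, and each $\nu\bar v_k$ changes by at most $2\bar\nu$. Raising $\tilde r$ by $2\bar\nu$ prevents every penalty in (2) from increasing. This argument applies in both directions, so $\|\Phi W-\Phi'W\|_\infty\le24\bar\nu$. By contraction,

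$$
\|W-W'\|_\infty\le24K\bar\nu .
$$

**Rejection sampling.** Fix $(s,a)$. For the analysis only, mark each index $i$ independently with probability

$$
\frac{|\mathcal A|\,P(y_i\mid s,a)}{L\,\mu_{\mathcal S}(y_i)}\le1 .
$$

The number of marks is binomial with mean $2/\bar\nu$. It is at least $1/\bar\nu$ except with probability $e^{-1/(4\bar\nu)}$. In that case the uniform distribution $\nu$ on the marked indices belongs to $\mathcal U$.

Condition on the set of marked indices and on the unmarked landmarks. The marked landmarks are then IID from $P(\cdot\mid s,a)$. Apply Hoeffding's inequality to each $v_k$, and Fact 1 to $-W$, which takes values in $[0,22]$ by Proposition 2. With probability at least $1-\delta'/2$, all of $|\nu v_k-Pv_k(s,a)|$ and $|\nu W-PW(s,a)|$ are

$$
O\Big(K\bar\nu\log(en)\log\frac e{\delta'}+\sqrt{\bar\nu\log\frac{eK}{\delta'}}\Big).
$$

For the stated $n$, this is at most $1/K$, and $e^{-1/(4\bar\nu)}\le\delta'/2$. ∎

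### D.4 Proof of Theorem 2

By Lemma 2, the stated sample size gives $\sigma^2\le1/(CLK^2)$ with probability at least $1-\delta/2$. Condition on such a first half of the data.

Apply Lemma 3 with $\delta'=\delta/(2CK)$. Then $\mathbb E\,\mu(\mathcal B)\le\delta'$, so $\mu(\mathcal B)\le1/(CK)$ with probability at least $1-\delta/2$. Proposition 2 bounds the policy error by $55/K\le\epsilon$.

Neither the policy nor these two events depend on $\rho$. Under uniform stochastic transition, take $C=L=C_\mu$ and let $\rho$ range over point masses to obtain the sup-norm bound. ∎

### D.5 Proof of Corollary 1

We use the usual blocking argument [21]. Retain one transition in every $\ell+1$. By the Markov property, the conditional law of a retained transition given the earlier ones is within expected total variation distance $\beta_\ell$ of its marginal law. Hence $2n$ retained transitions are within total variation distance $2n\beta_\ell$ of an IID sample. Choose $\ell=\lceil(b^{-1}\log(4n\bar\beta/\delta))^{1/\kappa}\rceil$ and apply the IID theorems with $\delta/2$. ∎

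## Appendix E. Omitted proofs in Section 5

Throughout, $\epsilon$ is smaller than a suitable absolute constant. Every prime below $p_{M+1}$ divides $Km$, and $Km\le1/\epsilon$. Fact 2 therefore gives $p_{M+1}=O(\Lambda)$. The upper bound defining $K$ is at least $\Lambda^3/8$, so $M\ge1$. It follows that

$$
M,\,p_M,\,R=O(\Lambda),\qquad N=O(\Lambda^2),\qquad K=\Omega\Big(\Lambda^{-7}\min\Big\{L,\frac1{m\epsilon}\Big\}\Big). \tag{6}
$$

### E.1 Proof of Lemma 4

**Completeness.** Fix $k\in\mathbb Z_K$. Let $\chi=1$ if $k\equiv b$ modulo the modulus of the current type, and let $\chi=0$ otherwise. Define $V_k$ as $\chi$ times the height of the type. Tickets decrease by one at each step, so $r+PV_{k-1}$ takes the following values.

| State and action | $r+PV_{k-1}$ |
|---|---|
| $\mathsf H_j$ | $0$ |
| $\mathsf O_j$, drop | $(1-\alpha)j\eta\chi$ |
| $\mathsf O_j$, keep | $(1-\alpha)j\eta\chi+\alpha\eta\big((j+1)\mathbf 1\{k\equiv b'\ (\mathrm{mod}\ q_{j+1})\}-1\big)$ |
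| $\mathsf G$, any label | $(N+1)\eta\chi\big(1-\alpha\mathbf 1\{a\ne\theta_{k,x}\}\big)$ |
| $\mathsf X_j$, $a=0$ | $0$ |
| $\mathsf X_j$, $a\ne0$ | $j\eta-\frac1{l(j)}\sum_{l\le l(j)}\mathbf 1\{k\not\equiv b\ (\mathrm{mod}\ p_l)\}$ |
| $\mathsf Y_l$ | $\chi$ |
| $\mathsf Z_l$ | $\chi\,\mathbf 1\{a=\xi_x\}$ |

The entries lie in $[-1,1]$ and do not depend on the label. They depend on $\theta$ only through the row $\theta_k=(\theta_{k,x})_x$. Denote this function by $F_{k,\theta_k,\xi}$.

Its maximum over actions is $V_k$. This is immediate except at offers and exits:

- At an offer with $\chi=1$, some keep action gives $b'\equiv k$, and its value $j\eta$ is the maximum. If $\chi=0$, then $j\ge1$, a drop has value $0$, and every keep has value $-\alpha\eta$.
- At an exit, a nonzero action has value $j\eta$ if $\chi=1$, and at most $j\eta-1/M\le0$ otherwise.

Let $\mathcal F=\{F_{k,\vartheta,\xi'}:k\in\mathbb Z_K,\ \vartheta,\xi'\in\{1,2\}^{[D]}\}$. In the member $(\theta,\xi,\phi)$,

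$$
TF_{k,\vartheta,\xi'}=r+PV_k=F_{k+1,\theta_{k+1},\xi}\in\mathcal F .
$$

Moreover, $\log|\mathcal F|\le\log K+D\log4\le d$.

**Coverage.** Fix any Markov policy. Given the type, ticket, and label at time $t$, the index $x$ and the name are uniform on their ranges, as they are under $\mu$. It is therefore enough to compare the probabilities of such triples.

Let $u(\mathsf T,h)$ be the supremum, over times and tickets $b$, of the probability of the triple $(\mathsf T,b,h)$. A slow type retains a fraction $1-\alpha$ of its mass at each step, with the tickets permuted. A hub sends at most $\alpha/q_j$ to each ticket of $\mathsf O_j$. After a keep, the new ticket determines the old one. Induction on time gives

$$
u(\mathsf O_j,0)\le1/q_j,\qquad u(\mathsf O_{j+1},h+1)\le u(\mathsf O_j,h).
$$

Thus $u(\mathsf O_j,h)=0$ for $h>j$. For $h\le j$, we have $u(\mathsf O_j,h)\le1/q_{j-h}\le p_M/q_j$, because $h\le R$. The same induction gives

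$$
u(\mathsf G,h)\le u(\mathsf G,0)\le(R+1)p_M/K .
$$

An exit receives mass only from $\mathsf O_{j-1}$ with label $R$, or from $\mathsf G$ with label $R$. Hence $u(\mathsf X_j,h)=O(\Lambda^2)/q_j$. Finally, $u(\mathsf H_j,h)\le1$, $u(\mathsf Y_l,h)\le1$, and $u(\mathsf Z_l,h)\le\epsilon^4$.

In every case, $u$ is at most $O(\Lambda^2)$ times the weight of the type divided by its modulus. There are $O(N)$ types and $R+1$ labels, so $\mu$ gives each triple at least $\Omega(\Lambda^{-3})$ times the same ratio. Each action has conditional probability at least $\zeta/|\mathcal A|$ under $\mu$. Assumption 1 therefore holds with coefficient $O(\Lambda^6)/\zeta\le C$.

In one step, a triple is reached with probability at most the weight of its type. Every modulus is at most $K$. So Assumption 2 holds with coefficient $O(|\mathcal A|\Lambda^3K)=O(\Lambda^4K)\le L$.

**Weak communication and optimal gain.** Every state of type $\mathsf H_N$ is accessible from every state. The states accessible from $\mathsf H_N$ thus form a closed communicating set. This set contains all hub, cycle, and test states. Under every policy, any other state leads to one of these almost surely, so the MDP is weakly communicating.

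All rewards are nonpositive. Consider the policy that always keeps, takes every exit to a cycle, and plays $\theta$ and $\xi$ correctly. It reaches a cycle almost surely and earns $0$ from then on. Hence $J^\star=0$. ∎

### E.2 Proof of Lemma 5

**Step 1: firing times are nearly uniform.** Consider a stay at a slow type of modulus $q$, with a fixed label. At each step, the pair $(t\bmod m,b)$ moves by $(1,-1)$. Since $m$ and $q$ are coprime, it runs through $\mathbb Z_m\times\mathbb Z_q$ in $mq$ steps.

The firing time is geometric and independent of the actions, and $\alpha mq\le1/8$. Conditionally on the history at the start of the stay, each value of the pair at the firing step has probability at most

$$
\frac{\alpha}{1-(1-\alpha)^{mq}}=\frac{1}{\sum_{i<mq}(1-\alpha)^i}\le\frac{8}{7mq}. \tag{7}
$$

Here we condition before the first index $x$ of the stay is drawn, so $x$ at the firing step is uniform and independent of the pair.

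Let $\varphi_j$ be the probability that $\bar\pi$ keeps at $\mathsf O_j$, averaged over $t,b,x$. By (7) and (U1), for any label and any past, a stay at $\mathsf O_j$ ends in a drop with probability at most $\frac87(1.01-\varphi_j)$. It ends in a keep with probability at most $\frac87(\varphi_j+0.01)$. The product of these bounds is at most

$$
\big(\tfrac87\cdot0.51\big)^2<\tfrac12. \tag{8}
$$

Similarly, by (U2), a slow stay at the gate ends in a correct action with probability at most $\frac87\cdot0.76<\frac78$.

**Step 2: cycles are rarely reached.** Cut the trajectory into *excursions* at the times when it enters $\mathsf H_N$ from another type. An excursion drops at stages $N,N-1,\dots,j+1$ and makes its first keep at some stage $j\ge0$. Such a stage exists because every action at $\mathsf O_0$ is a keep.

To reach an exit through rule 3, the excursion must have $j+R<N$. It must drop at each of the stages $j+R,\dots,j+1$, and later keep at each of the stages $j+1,\dots,j+R$. For fixed $j$, (8) bounds the probability of this event by $2^{-R}$.

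To reach an exit through the gate, the excursion must end $R$ slow stays with correct actions. Hence an excursion reaches a cycle with probability at most

$$
N2^{-R}+(7/8)^R\le(N+1)\epsilon^5\le\epsilon^4 .
$$

**Step 3: length and reward of an excursion.** An excursion has at most $2(N+1)+2R\le6N$ slow stays, each of mean length $1/\alpha$. It has at most two other steps outside the cycle and test states.

On a cycle, reaching and taking a test lasts $\epsilon^{-4}+1$ steps on average. By (U1) and (U3), each test ends the excursion with probability at least $0.24$. An excursion that reaches a cycle therefore spends at most $9\epsilon^{-4}$ further steps in expectation. With Step 2, the mean length of an excursion is at most

$$
6N/\alpha+2+9\le7N/\alpha .
$$

A step with a keep action has reward $-\alpha\eta$ and fires with probability $\alpha$. The expected total reward of these steps is thus $-\eta$ times the expected number of keeps that fire. At least one fires in every excursion, and all other rewards are nonpositive. So the mean reward of an excursion is at most $-\eta$.

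The law of an excursion depends on the past only through its starting time modulo $m$, and both bounds hold for every starting time. The renewal-reward theorem, applied in each recurrent class of the finite chain of starting times, gives

$$
J(\pi)\le-\frac{\alpha\eta}{7N}.
$$

By (6), $N/\eta=O(\Lambda^5)$. Since $\alpha=\epsilon\Lambda^6$, the right side is less than $-\epsilon$. ∎

### E.3 Proof of Lemma 6

Let $\bar\pi_t(a\mid o)$ be the average of $\hat\pi_t(a\mid o,w)$ over all names $w$. Below, $o(1)$ refers to $n_0\to\infty$ with the other parameters fixed, uniformly over learners.

**Property (U1).** Condition on $\theta$, $\xi$, the data, the learner's randomness, and the labels of the at most $2n$ names that occur in the data. This fixes $\hat\pi$. The likelihood of the data depends on $\phi$ only through those labels, so the remaining labels are arranged uniformly at random.

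Each $\pi_t(a\mid o,h)$ is then, up to $o(1)$, the mean of a sample drawn without replacement from a population with mean $\bar\pi_t(a\mid o)$. The sample size tends to infinity with $n_0$, and the number of tuples $(t\bmod m,o,h,a)$ is fixed. Chebyshev's inequality gives (U1) with probability $1-o(1)$.

**The names carry no information.** Generate the data by first drawing $n$ latent transitions, which are independent of $\phi$, and then drawing their names. With probability $1-o(1)$, all $2n$ names are distinct. Given this event and the latent transitions, the names form a uniform tuple of distinct elements, because the law of $\phi$ is permutation invariant.

Up to total variation distance $o(1)$, the learner therefore sees the IID tuples $(o_i,a_i,r_i,o_i')$ together with independent noise. Properties (U2) and (U3) involve only $\bar\pi$, $\theta$, and $\xi$, so we may bound their probabilities in this reduced model.

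**Property (U3).** A sample depends on $\xi$ only if its type is a test and its action is nonzero. The expected number of such samples is at most $n\zeta\epsilon^4\le\epsilon d$. With probability at least $0.99$, there are at most $D/10$ of them.

Given the data, the coordinates of $\xi$ not involved in these samples are independent and uniform. For fixed $(t,l,b)$, the average in (U3) then has conditional mean at most $0.6$. By Hoeffding's inequality, it exceeds $3/4$ with probability at most $e^{-0.045D}$.

There are at most $mK\le1/\epsilon$ triples $(t,l,b)$, and $D\ge\Lambda^9/4$. So (U3) holds with probability at least $0.98$.

**Property (U2).** Changing one coordinate $\theta_{b,x}$ affects only samples with observation $(\mathsf G,b,x)$ and action in $\{1,2\}$. A sample has this form with probability at most $\zeta/(KD)$.

The label of such a sample is uniform, and its next observation is determined by the next type and a fresh index. After the correct action, the next type has law

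$$
\mathbb Q(\mathsf G)=\frac R{R+1},\qquad \mathbb Q(\mathsf X_{2N+2})=\mathbb Q(\mathsf H_N)=\frac1{2(R+1)} .
$$

After an incorrect action, its law is $\mathbb Q'=(1-\alpha)\mathbb Q+\alpha\delta_{\mathsf H_N}$. We have $\chi^2(\mathbb Q'\|\mathbb Q)=(2R+1)\alpha^2$ and $\mathbb Q'\ge\mathbb Q/2$. Both Kullback–Leibler divergences between $\mathbb Q$ and $\mathbb Q'$ are therefore at most $4(R+1)\alpha^2$.

By (6) and the bound on $n$, the divergence between the two laws of the whole dataset is at most

$$
\frac{4(R+1)\alpha^2\zeta n}{KD}=O(1/\Lambda)\le\frac1{200}.
$$

By Pinsker's inequality, their total variation distance is at most $1/20$. Hence, for all $t,b,x$,

$$
\mathbb E\,\bar\pi_t(\theta_{b,x}\mid\mathsf G,b,x)\le\tfrac12\big(1+\tfrac1{20}\big)=0.525 .
$$

By Markov's inequality, (U2) holds with probability at least $1-0.525/0.75=0.3$.

All three properties hold together with probability at least $0.3-0.02-o(1)$, which is at least $1/4$ for large $n_0$. ∎

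### E.4 Proof of Theorem 3

Item 1 and weak communication are Lemma 4. At each step, the name is drawn afresh from the fiber of the current label. The latent process under $\hat\pi$ therefore has the same law as under the policy $\pi$ of Lemma 6, and $J(\hat\pi)=J(\pi)$.

By Lemmas 4, 5, and 6, $J^\star-J(\hat\pi)>\epsilon$ with probability at least $1/4$ when $(\theta,\xi,\phi)$ is uniform. The same bound then holds for at least one member of the family. ∎
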